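# Quantile Slice Sampling in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the multivariate quantile slice sampler scales with the dimension $D$. We first show that each candidate in Neal's shrinkage procedure is distributed as the height of a rotation-invariant random step on a sphere. We then compare the sampler, exactly as it is implemented, with the Gibbs sampler. For weakly dependent targets, the warm-start mixing time is $D^{\eta+o(1)}$, where $\eta=1/\log_2(1+\min\{\alpha,1\})$ and the index $\alpha\neq1$ compares the tails of the target and pseudo-target. An iteration uses about $\eta\log_2D$ target evaluations. Independence Metropolis–Hastings with the same pseudo-target needs exponentially many iterations. Heavy pseudo-target tails give linear scaling, light tails give a continuum of larger exponents, and an ignored hard constraint gives $\eta=\log2/\log(3/2)\approx1.71$. We also bound the spectral gap for smooth importance ratios, and prove nearly linear mixing for well-conditioned log-concave targets with Student-$t$ pseudo-targets.

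## 1 Introduction

Slice sampling owes much of its practical use to the shrinkage procedure of Neal (2003), in which each rejected candidate narrows the search for the next. Heiner, Johnson, Christensen and Dahl (2024) combined this procedure with an approximation to the target, called a pseudo-target. Their *quantile slice sampler* maps $\theta\in\mathbb R^D$ to $\psi\in(0,1)^D$ through the marginal or successive conditional distribution functions of the pseudo-target. The density $h$ of $\psi$ is then the normalized importance ratio. We write $\Pi$ for the distribution with density $h$, and assume throughout that $h$ is lower semicontinuous.

**Algorithm 1** (one iteration from $\psi$). Draw $V\sim\mathrm{Unif}(0,h(\psi))$ and set $B_0=(0,1)^D$. For $k=0,1,\ldots$:

1. Draw $Z_k$ uniformly on $B_k$.
2. If $h(Z_k)>V$, return $Z_k$.
3. Otherwise, cut $B_k$ through $Z_k$ along every axis, and let $B_{k+1}$ be the piece containing $\psi$.

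The first candidate is that of independence Metropolis–Hastings (IMH). The purpose of the later candidates is to compensate for a crude pseudo-target, but the available theory does not show that they do. Proposition 3 of Heiner et al. gives reversibility, and uniform ergodicity with minorization constant $1/\sup h$. This is also the constant for IMH. It is exponentially small if each of $D$ independent coordinates carries the same approximation error, and it is zero if the pseudo-target tails are too light.

We show that shrinkage reduces the exponential cost to a polynomial one, and we find the exact degree. Suppose that a tail with pseudo-target probability $y$ has target probability about $y^\alpha$. Under the conditions of Theorem 1, the sampler mixes in

$$
D^{\eta+o(1)}\ \text{ iterations},\qquad \eta=\frac{\log2}{\log(1+\min\{\alpha,1\})}. \tag{1}
$$

The upper and lower bounds both allow dependent coordinates and an unbounded importance ratio.

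Much of the quantitative theory of slice sampling concerns the ideal sampler, which draws exactly from the slice (Mira and Tierney, 2002; Natarovskii et al., 2021). Łatuszyński and Rudolf (2024) and Power et al. (2024) transfer such bounds to hybrid samplers, given control of the kernel on each slice. Analyses of shrinkage itself treat a line or a circle. They include positivity of the elliptical sampler (Hasenpflug et al., 2025) and the exact expected cost on connected slices (Campbell, 2026). We know of no earlier polynomial mixing bound for shrinkage on hyperrectangles.

The closest analogs of (1) concern optimally tuned random-walk Metropolis. Its time scale is $D$ for smooth targets (Roberts et al., 1997; Andrieu et al., 2024) and $D^2$ for product targets that are discontinuous at a boundary (Neal, Roberts and Yuen, 2012).

Section 2 finds the exact distribution of the candidates. Section 3 compares Algorithm 1 with Metropolis and Gibbs samplers, and Section 4 gives the main results. Section 5 works through standard pseudo-targets, and Section 6 discusses what remains open. All proofs are in the appendix.

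## 2 A second transformation solves the shrinkage procedure

Continue the sequence $Z_0,Z_1,\ldots$ of Algorithm 1 as though every candidate were rejected. Given $\psi$, its coordinates are independent of one another and of $V$. Hence $Z_k$ has a product kernel $Q_k^{\otimes D}$, where $Q_k$ acts on $(0,1)$.

Write $\psi=\sin^2(x/2)$ with $x\in[0,\pi]$. Regard $x$ as the angle between a point on the unit sphere in $\mathbb R^3$ and a fixed pole, and call $\psi$ the *height* of that point. By Archimedes' theorem, a uniform point has uniform height.

For $t\in(0,1]$, define a kernel $C_t$ as follows. Take a point of height $\psi$, draw uniformly from the cap of relative area $t$ centered there, and return the new height. Let $T_k$ be a product of $k$ independent $\mathrm{Unif}(0,1)$ variables, with $T_0=1$.

**Proposition 1.** *For every $k\ge0$ and almost every $\psi$, we have $Q_k(\psi,\cdot)=\mathbb E\,C_{T_k}(\psi,\cdot)$. The shifted Legendre polynomial of degree $m$ is an eigenfunction of $Q_k$, with eigenvalue*

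$$
\lambda_{k,m}=\sum_{j=0}^m\frac{(-1)^j(m+j)!}{(m-j)!\,j!\,(j+1)!}\,(j+1)^{-k}.
$$

*For $m\ge1$,*

$$
2^{-k}\le1-\lambda_{k,m}\le\min\{1,\ m(m+1)2^{-k-1}\}. \tag{2}
$$

We use this spherical version of $Q_k$ from now on, and describe states by heights or angles as convenient. The angular radius $S_k$ of the cap satisfies $\sin^2(S_k/2)=T_k$. A step changes the angle by at most $S_k$, and

$$
4T_k\le S_k^2\le\pi^2T_k,\qquad \mathbb E\,T_k^a=(1+a)^{-k}\quad(a>0). \tag{3}
$$

The moments in (3) suggest the exponent in (1). When $\alpha<1$, each coordinate provokes a rejection with probability about $\mathbb E\,T_k^\alpha$. Shrinkage therefore continues until $D(1+\alpha)^{-k}\approx1$. The mean squared step is then $2^{-k}\approx D^{-\eta}$.

## 3 Comparison with other samplers

Let $K$ be the kernel of Algorithm 1 and $\mathcal E(f)=\langle f,(I-K)f\rangle_\Pi$ its Dirichlet form. The spectral gap is $\mathrm{gap}(K)=\inf_f\mathcal E(f)/\mathrm{Var}_\Pi(f)$. Let $N$ be the number of rejections in an iteration, so that the iteration makes $N+1$ new target evaluations.

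An initial distribution is *$M$-warm* if its density with respect to $\Pi$ is at most $M$. We write $t_{\rm mix}(M,\varepsilon)$ for the least number of iterations that brings every such distribution within total variation distance $\varepsilon$ of $\Pi$.

Put $\ell=\log h$. The spherical gradient and Laplacian in coordinate $d$ are

$$
\nabla_d=\partial_{x_d}=\sqrt{\psi_d(1-\psi_d)}\,\partial_{\psi_d},\qquad
\Delta_d=\partial_{x_d}^2+\cot(x_d)\,\partial_{x_d}=\partial_{\psi_d}\,\psi_d(1-\psi_d)\,\partial_{\psi_d}.
$$

### 3.1 Relation to Metropolis–Hastings

The Metropolis sampler with proposal $Q_k^{\otimes D}$ has Dirichlet form

$$
\mathcal E_k(f)=\frac12\iint\min\{h(\psi),h(z)\}\,\{f(\psi)-f(z)\}^2\,Q_k^{\otimes D}(\psi,dz)\,d\psi .
$$

The case $k=0$ is IMH. The ideal slice sampler is known to dominate Metropolis samplers of this kind (Mira and Tierney, 2002; Power et al., 2024). Algorithm 1 keeps this property for every $k$, although it may stop before reaching candidate $k$.

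**Proposition 2.** *For bounded $f$,*

$$
\sup_{k\ge0}\mathcal E_k(f)\le\mathcal E(f)\le\min\Big\{\mathrm{Var}_\Pi(f),\ \sum_{k\ge0}\mathcal E_k(f)\Big\}. \tag{4}
$$

*In particular, $K$ is positive semidefinite. Let $Q_k^{(d)}$ denote $Q_k$ acting on coordinate $d$. In stationarity,*

$$
\Pr(N>k)^2\le2\sum_d\int\sqrt h\,(I-Q_k^{(d)})\sqrt h\;d\psi. \tag{5}
$$

*If $h$ is positive and $C^1$, then every iteration from an $M$-warm start has $\mathbb EN\le\log_2(1+M^2\mathcal I)+3$, where $\mathcal I=\sum_d\mathbb E_\Pi(\nabla_d\ell)^2$.*

### 3.2 Relation to Gibbs sampling

For a distribution $\nu$ on the cube, let

$$
\mathcal G_\nu(g)=\sum_d\mathbb E_\nu\mathrm{Var}_\nu(g\mid x_{-d}),
$$

and let $\Gamma(\nu)\ge1$ be the least constant with $\mathrm{Var}_\nu\le\Gamma(\nu)\,\mathcal G_\nu$. The exact random-scan Gibbs sampler has spectral gap $1/\{D\,\Gamma(\nu)\}$. Product distributions have $\Gamma=1$ by the Efron–Stein inequality.

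Comparisons with exact Gibbs sampling are available for chains that update one coordinate at a time (Qin et al., 2023; Ascolani, Roberts and Zanella, 2024). Algorithm 1 moves all coordinates together, by very unequal amounts: a typical $T_k$ is $e^{-k+o(k)}$, far below its mean $2^{-k}$. To reach the right exponent, we must add up the contributions of rare large steps over all coordinates. The following definitions allow this.

Choose 1-Lipschitz *scale functions* $\rho_d:[0,\pi]\to[0,\infty)$.

**Definition 1.** A point $x$ with all $\rho_d(x_d)>0$ is *$k$-good* if both of the following hold.

(i) On the ellipsoid $\{z\in[0,\pi]^D:\sum_d(z_d-x_d)^2/\rho_d(x_d)^2\le1\}$, the function $\ell$ is finite and $C^2$ in the heights. There, $(\nabla_d\ell)^2$ and $|\Delta_d\ell|$ are at most $\rho_d(x_d)^{-2}$ for every $d$.

(ii) $\sum_d\mathbb E\min\{1,S_k^2/\rho_d(x_d)^2\}\le1/24$.

**Definition 2.** Let $(S,Z)$ be the radius and new angle in one step of $Q_k$ from $x$. For a distribution $\mu$ on angles and a scale function $\rho$, let $\gamma_k(\mu,\rho)$ be the largest $\gamma\in[0,1]$ such that, for all bounded $g$ and $G$,

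$$
\gamma\,\mathrm{Var}_\mu(g)\le\int\mathbb E_x\big[\{g(x)-G(S,Z)\}^2;\ S\le\rho(x)/6\big]\,\mu(dx).
$$

**Proposition 3.** *Let $\Omega$ be a product of intervals, $\Pi_\Omega=\Pi(\cdot\mid\Omega)$, and $\Omega_0$ a measurable set of $k$-good points. Suppose that, for some $\Gamma\ge1$, $\delta\ge0$ and $\gamma>0$,*

*(a) $\mathrm{Var}_{\Pi_\Omega}(g)\le\Gamma\,\mathcal G_{\Pi_\Omega}(g)+\delta$ whenever $|g|\le1$;*

*(b) $\gamma_k(\mu,\rho_d)\ge\gamma$ for every $d$ and every full conditional $\mu$ of $x_d$ under $\Pi_\Omega$.*

*Then, whenever $|f|\le1$,*

$$
\mathrm{Var}_\Pi(f)\le\frac{460\,\Gamma}{\gamma}\,\mathcal E(f)+\frac{8\Gamma D}{\gamma}\,\Pi(\Omega\setminus\Omega_0)+2\delta+4\Pi(\Omega^c). \tag{6}
$$

The dimension does not appear in the coefficient of $\mathcal E(f)$. Once $k$ is large enough for most points to be good, one iteration is as effective as a full sweep of univariate updates at depth $k$.

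## 4 The cost of a pseudo-target

### 4.1 Tails and constraints

We consider a sequence of targets indexed by $D$.

**Conditions 1.** The transformed target is $h(\psi)\propto e^{W(\psi)}\prod_{d=1}^Dh_1(\psi_d)$, where:

1. The density $h_1$ does not depend on $D$. It is positive and $C^2$ on an open subinterval of $(0,1)$, and zero elsewhere. As the distance $y$ to either endpoint of that interval tends to zero, $y^2|\partial_y^2\log h_1|$ stays bounded and $y\,\partial_y\log h_1\to\beta-1$. The constant $\beta>0$ may differ between the endpoints.
2. The interaction $W\in C^2([0,1]^D)$ satisfies $|\partial_{\psi_d}W|\le L$ and $|\partial^2_{\psi_d}W|\le L$ for all $d$. Also $\Gamma(\Pi)\le L$. The constant $L$ does not depend on $D$.

The *index* of an endpoint is $\beta$ if that endpoint is $0$ or $1$, and $\beta/2$ otherwise. Let $\alpha$ be the smaller of the two indices.

An endpoint inside $(0,1)$ represents a constraint that the pseudo-target ignores. The bound on $\Gamma(\Pi)$ says that exact Gibbs sampling relaxes in $O(D)$ updates. It holds for $W=0$, and more generally under a uniform Dobrushin condition (Wu, 2006).

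**Theorem 1.** *Assume Conditions 1 with $\alpha\ne1$, and define $\eta$ by (1). Fix $M\ge4$ and $0<\varepsilon\le1/4$. As $D\to\infty$,*

$$
t_{\rm mix}(M,\varepsilon)=D^{\eta+o(1)},\qquad \mathbb E_\Pi N=\{\eta+o(1)\}\log_2D .
$$

*If $\alpha>1$, or if $h_1\asymp y^{\beta-1}$ near each endpoint, then more precisely*

$$
t_{\rm mix}(M,\varepsilon)\asymp D^\eta,\qquad \mathbb E_\Pi N=\eta\log_2D+O(1).
$$

*In all these cases, the mixing time of IMH with the same pseudo-target is at least $ce^{cD}$ for some $c>0$.*

Here $\asymp$ denotes equality up to constant factors. Within this class of targets, the mixing time and $2^{\mathbb EN}$ have the same exponent. Thus the average number of rejections, which is observed in any run, indicates the price paid for the pseudo-target.

### 4.2 Smooth importance ratios

When $\ell$ is smooth on the closed cube, we obtain a spectral gap and need no product structure. This covers, for example, a smooth positive likelihood on a bounded box, with a uniform prior used as pseudo-target.

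**Theorem 2.** *Let $\ell\in C^2([0,1]^D)$, and suppose $(\nabla_d\ell)^2\le L_d$ and $|\Delta_d\ell|\le L_d$ for positive constants $L_d$. Put $\Lambda=\sum_dL_d$ and $L_*=\max_dL_d$. Suppose every full conditional $\mu$ satisfies $\mathrm{Var}_\mu(g)\le P\int(\partial_xg)^2d\mu$ for $C^1$ functions $g$. Then, for a universal constant $C$,*

$$
\mathrm{gap}(K)^{-1}\le C\,\Gamma(\Pi)(1+P)(1+L_*)(1+\Lambda),\qquad
\mathbb E_\Pi N\le\log_2(1+\Lambda)+3 .
$$

*One may always take $P=\tfrac12e^{\pi\sqrt{L_*}}$.*

For bounded $\Gamma(\Pi)$ and $L_*$, the approximation errors of the coordinates enter through their sum. The corresponding relaxation time for IMH, $\sup h$, can be exponential in that sum.

### 4.3 Student-$t$ pseudo-targets

Heiner et al. recommend Student-$t$ pseudo-targets. The next result supports that choice for correlated targets with unbounded interactions. We express $\theta$ in the location and scale units of the pseudo-target.

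**Theorem 3.** *Let the target be proportional to $e^{-U(\theta)}$ on $\mathbb R^D$, with $U\in C^2$. Suppose that for some $\kappa\ge1$, the Hessian of $U$ has all eigenvalues in $[\kappa^{-1},\kappa]$, and $|\mathbb E\theta_d|\le\kappa$ for every $d$. Use independent standard $t_\nu$ pseudo-targets. Then, for all $M\ge1$ and $0<\varepsilon<1/2$,*

$$
t_{\rm mix}(M,\varepsilon)\le CD\,\{\kappa\log(2DM/\varepsilon)\}^{C},
$$

*and each iteration has $\mathbb EN\le C\log(2D\kappa M)$. The constant $C$ depends only on $\nu$.*

A normal distribution centered at the mode, with covariance $\kappa^{-1}I$, is $\kappa^D$-warm. The total cost is therefore polynomial from an explicit start. Cascading $t_\nu$ pseudo-targets with affine locations and fixed scales reduce to this setting by a triangular affine change of variables.

The linear dependence on dimension in Theorems 2 and 3 cannot be improved. For $h=\prod_dh_1(\psi_d)$ with any fixed positive, continuous and nonconstant $h_1$, Section A5 shows that $\mathrm{gap}(K)\le C/D$ and $t_{\rm mix}(4,1/4)\ge cD$.

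## 5 Illustrations

Table 1 applies Theorem 1 to independent, identically distributed coordinates.

| Target | Pseudo-target | $\alpha$ | $\eta$ |
|---|---|---|---|
| $\mathcal N(0,1)$ | $\mathcal N(0,\sigma^2)$, $\sigma>1$ | $\sigma^2$ | 1 |
| $\mathcal N(0,1)$ | $\mathcal N(0,0.9^2)$ | 0.81 | 1.17 |
| $\mathcal N(0,1)$ | $\mathcal N(0,0.5^2)$ | 0.25 | 3.11 |
| $t_5$ | Cauchy | 5 | 1 |
| Cauchy | $t_5$ | 0.2 | 3.80 |
| $\mathcal N(0,1)$ restricted to $(0,\infty)$ | $\mathcal N(0,1)$ | 0.5 | 1.71 |

*Table 1: Mixing exponents, rounded to two decimals.*

For the normal pairs, $\log h_1=(1-\sigma^2)\Phi^{-1}(\psi)^2/2+\log\sigma$, and Mills' ratio verifies Conditions 1. For a $t_\nu$ target and $t_{\nu'}$ pseudo-target, $\log h_1$ near an endpoint is $(\nu/\nu'-1)\log y$ plus an analytic function of $y^{2/\nu'}$.

In the last row, $h_1=2$ on $(1/2,1)$. The mixing time has exact order $D^{\log2/\log(3/2)}$. Even after counting evaluations, this is faster than the $D^2$ time scale found by Neal, Roberts and Yuen (2012) for tuned full-dimensional random-walk Metropolis at a hard boundary.

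The harmonic regression of Heiner et al. is not covered by Theorem 1, but it allows an informal check. In their Table 1, changing the pseudo-target raises the mean number of evaluations from 3.37 to 6.83. The rule $t_{\rm mix}\propto2^{\mathbb EN}$ predicts a loss in efficiency by a factor of $2^{3.46}\times6.83/3.37\approx22$. Their mean and minimum effective samples per second fall by factors of about 19 and 34.

## 6 Discussion

Shrinkage makes a fixed approximation error in every coordinate affordable. Within Conditions 1, errors in the body of the pseudo-target leave the exponent unchanged, while errors in its tails or support can raise it. This gives a quantitative reason to use heavy tails and to build known constraints into the pseudo-target.

Theorem 1 concerns warm starts. Its proof bounds the spectral gap above by $D^{-\eta+o(1)}$, but we have not proved a matching lower bound under Conditions 1. That would require control of states far in the tails. The case $\alpha=1$ includes perfect pseudo-targets, so the index alone cannot determine its mixing time. We have not optimized the powers of $\kappa$ and of the logarithm in Theorem 3.

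## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics* 50.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability* 34.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

Campbell, T. (2026). Optimal slice-adaptive tuning of hybrid slice sampling. arXiv:2609.08172.

Hasenpflug, M., Telezhnikov, V. and Rudolf, D. (2025). Reversibility of elliptical slice sampling revisited. arXiv:2301.02426.

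Heiner, M. J., Johnson, S. B., Christensen, J. R. and Dahl, D. B. (2024). Quantile slice sampling. arXiv:2407.12608.

Johnson, R. W. (1993). A note on variance bounds for a function of a Pearson variate. *Statistics & Decisions* 11.

Łatuszyński, K. and Rudolf, D. (2024). Convergence of hybrid slice sampling via spectral gap. arXiv:1409.2709.

Mira, A. and Tierney, L. (2002). Efficiency and convergence properties of slice samplers. *Scandinavian Journal of Statistics* 29.

Natarovskii, V., Rudolf, D. and Sprungk, B. (2021). Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. *Annals of Applied Probability* 31.

Neal, P., Roberts, G. and Yuen, W. K. (2012). Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. *Annals of Applied Probability* 22.

Neal, R. M. (2003). Slice sampling. *Annals of Statistics* 31.

Power, S., Rudolf, D., Sprungk, B. and Wang, A. Q. (2024). Weak Poincaré inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678.

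Qin, Q., Ju, N. and Wang, G. (2023). Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability* 7.

Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Annals of Probability* 34.

# Appendix

## A1 Proof of Proposition 1

The shifted Legendre polynomials are

$$
p_m(\psi)=\sum_{j=0}^m\frac{(-1)^j(m+j)!}{(m-j)!\,j!^2}\,\psi^j .
$$

They are zonal spherical harmonics. By the Funk–Hecke formula, $C_tp_m=R_m(t)p_m$, where $R_m(t)=t^{-1}\int_0^tp_m$. For $j\le m$, their derivatives satisfy the classical relation

$$
\int_0^1\{\psi(1-\psi)\}^jp_m^{(j)}p_n^{(j)}\,d\psi=\frac{(m+j)!}{(m-j)!}\int_0^1p_mp_n\,d\psi .
$$

Expanding in this basis gives, for all polynomials $f$ and $g$,

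$$
\int_0^1g\,C_tf\,d\psi=\sum_{j\ge0}\frac{(-1)^j}{j!(j+1)!}\int_0^1\{t\psi(1-\psi)\}^jf^{(j)}g^{(j)}\,d\psi. \tag{A1}
$$

At $t=1$ the left side is $\int f\int g$, and (A1) is a known variance expansion (see Johnson, 1993). Rescaling that case to an interval $B=(l,r)$ yields

$$
\frac1{|B|}\int_Bf\int_Bg=\sum_{j\ge0}\frac{(-1)^j}{j!(j+1)!}\int_B\{(\psi-l)(r-\psi)\}^jf^{(j)}g^{(j)}\,d\psi. \tag{A2}
$$

Cut $(0,1)$ at a uniform point, cut each piece at an independent uniform point, and continue for $k$ rounds. In the resulting partition $\mathcal P_k$, the piece containing $\psi$ has the distribution of $B_k$. Therefore

$$
\int_0^1g\,Q_kf\,d\psi=\mathbb E\sum_{B\in\mathcal P_k}\frac1{|B|}\int_Bf\int_Bg. \tag{A3}
$$

Given the past and the side on which it falls, a cut multiplies either $\psi-l$ or $r-\psi$ by a uniform variable. After $k$ cuts, $(\psi-l)(r-\psi)$ is thus distributed as $T_k\psi(1-\psi)$.

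Substitute (A2) into (A3) and compare with (A1). This gives $\int gQ_kf=\mathbb E\int gC_{T_k}f$. Polynomials determine measures on $[0,1]^2$, so the kernels agree almost everywhere. It follows that $\lambda_{k,m}=\mathbb ER_m(T_k)$, which is the stated sum.

Equation (A3) shows that $\lambda_{k,m}\ge0$. Since $p_m(0)=1$ and $|p_m'|\le m(m+1)$, we have $1-R_m(t)\le m(m+1)t/2$. Integrating Legendre's equation gives

$$
R_m(t)=-\frac{(1-t)p_m'(t)}{m(m+1)}\le1-t .
$$

Taking expectations proves (2). $\square$

## A2 Proof of Proposition 2

The slices are open, and $Z_k\to\psi$ in probability by Proposition 1. Hence $N$ is almost surely finite from almost every state.

Fix a slice $A=\{h>v\}$. For a box $B$, put

$$
a(B)=\frac{|A\cap B|}{|B|},\qquad s(B)=\inf_c\int_{A\cap B}(f-c)^2 .
$$

Then $\sum_{B'}s(B')\le s(B)$ whenever the boxes $B'$ partition $B$. Define

$$
e(B)=\frac12\int_{A\cap B}\mathbb E\{f(\psi)-f(\psi')\}^2\,d\psi,
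$$

where $\psi'$ is the output of shrinkage on $A$ from state $\psi$ and initial box $B$. Define $m_k(B)$ in the same way for the rule that returns $Z_k$ if $Z_k\in A$, and $\psi$ otherwise.

Let $\mathcal C(B,z)$ be the $2^D$ pieces obtained by cutting $B$ through $z$. We have $m_0(B)=a(B)s(B)$. Conditioning on the first candidate gives

$$
e(B)=a(B)s(B)+\frac1{|B|}\int_{B\setminus A}\sum_{B'\in\mathcal C(B,z)}e(B')\,dz,
\qquad
m_{k+1}(B)=\frac1{|B|}\int_B\sum_{B'\in\mathcal C(B,z)}m_k(B')\,dz .
$$

First count in $e$ only the moves made within $n$ candidates. Induction on $n$ bounds this truncated quantity by $a(B)s(B)+\{1-a(B)\}s(B)$. Monotone convergence gives $e\le s$.

Clearly $m_0\le e$. Suppose that $m_k\le e$ for all boxes. In the formula for $m_{k+1}$, bound the sum by $s(B)$ when $z\in A$, and by $\sum e(B')$ otherwise. This gives $m_{k+1}\le e$.

Now take $B$ to be the cube and integrate over $v>0$. Since $s(B)\le\int_A(f-\mathbb E_\Pi f)^2$, we obtain $\mathcal E_k(f)\le\mathcal E(f)\le\mathrm{Var}_\Pi(f)$. The remaining bound in (4) follows from $\{N=k\}\subset\{h(Z_k)>V\}$.

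By symmetry of the proposal and the Cauchy–Schwarz inequality,

$$
\Pr(N>k)\le\Pr\{h(Z_k)\le V\}
=\frac12\iint|h(\psi)-h(z)|\,Q_k^{\otimes D}(\psi,dz)\,d\psi
\le\Big\{2\int\sqrt h\,(I-Q_k^{\otimes D})\sqrt h\Big\}^{1/2}.
$$

The operators $Q_k^{(d)}$ commute and have spectra in $[0,1]$. Thus $I-Q_k^{\otimes D}\le\sum_d(I-Q_k^{(d)})$, proving (5).

Finally, let $h$ be positive and $C^1$, with $\mathcal I<\infty$. Points are removable for the Sobolev space $H^1$ of the sphere, so $\sqrt h$ lies in the form domain of each $\Delta_d$. By (2), the right side of (5) is at most $2^{-k-2}\mathcal I$. Warmness is preserved by $K$, so at each iteration

$$
\Pr(N>k)\le\min\{1,\ M\mathcal I^{1/2}2^{-k/2-1}\}.
$$

Summing over $k$ finishes the proof. $\square$

## A3 Proof of Proposition 3

We construct a function $g$ that is close to $f$ and whose coordinatewise variations have a small *sum*.

Fix $x\in\Omega_0$. Let $Y_d=(S_d,Z_d)$, $d=1,\ldots,D$, be independent steps of $Q_k$ from the coordinates $x_d$. In this section, subscripts on $S$ and $Z$ denote coordinates. Put

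$$
\sigma_d=\frac{S_d}{\rho_d(x_d)},\qquad
H=\Big\{\sum_d\frac{S_d^2}{\rho_d(Z_d)^2}\le\frac14\Big\},\qquad
w=1_H\min\Big\{1,\frac{h(Z)}{h(x)}\Big\}.
$$

The event $H$ is determined by $Y$ alone. Since $|\rho_d(Z_d)-\rho_d(x_d)|\le S_d$,

$$
\Big\{\sum_d\sigma_d^2\le\tfrac19\Big\}\subset H\subset\Big\{\sum_d\sigma_d^2\le1\Big\}. \tag{A4}
$$

**Step 1: acceptance.** We claim that

$$
\mathbb Ew\ge\tfrac14,\qquad\text{and}\qquad\mathbb E(w\mid Y_d)\ge\tfrac14\ \text{ whenever }\sigma_d\le\tfrac16. \tag{A5}
$$

Suppose a function has Laplacian at least $-b$ on a cap of radius $s$ and relative area $t$, where $b\geq0$. By the divergence theorem, its average over the circle of radius $r$ has derivative at least $-b\tan(r/2)$. Its average over the cap, minus its value at the center, is therefore at least

$$
\frac bt\int_0^t\log(1-u)\,du\ge-bt\ge-bs^2/4. \tag{A6}
$$

Condition on $Y_d$ with $\sigma_d\le1/6$. By Definition 1(ii) and Markov's inequality, $\sum_{j\ne d}\sigma_j^2\le1/12$ with probability at least $1/2$. Condition further on such radii. Then $\sum_j\sigma_j^2\le1/9$, so $H$ occurs and all points considered below lie in the ellipsoid of Definition 1.

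Let $\Xi=\ell(Z)-\ell(x)$. Moving coordinate $d$ changes $\ell$ by at most $1/6$. Move the other coordinates one at a time and apply (A6). This gives $\mathbb E\Xi\ge-1/6-1/36$.

As $Z_j$ varies, $\ell$ stays within $\sigma_j$ of its value at $Z_j=x_j$. The Efron–Stein inequality thus gives $\mathrm{Var}(\Xi)\le1/9$. Consequently,

$$
\mathbb E\max\{-\Xi,0\}\le\tfrac16+\tfrac1{36}+\tfrac13<\log2 .
$$

Jensen's inequality yields $\mathbb E\min\{1,e^\Xi\}\ge1/2$, which proves the conditional claim. For the unconditional claim, use the same argument on $\{\sum_j\sigma_j^2\le1/12\}$, applying (A6) to every coordinate.

**Step 2: smoothing.** Set $g(x)=\mathbb E\{wf(Z)\}/\mathbb Ew$ on $\Omega_0$, and $g=f$ elsewhere. Then $|g|\le1$. Let

$$
e(x)=\mathbb E\big[\min\{1,h(Z)/h(x)\}\{f(Z)-f(x)\}^2\big].
$$

Proposition 2 gives $\int e\,d\Pi=2\mathcal E_k(f)\le2\mathcal E(f)$. Put $u=f(Z)-g(x)$. Since $g(x)$ is a weighted mean, (A5) gives

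$$
\{g(x)-f(x)\}^2\le4e(x),\qquad\mathbb E(wu)=0,\qquad\mathbb E(wu^2)\le e(x). \tag{A7}
$$

**Step 3: summing over coordinates.** Define

$$
w_d=1_H\min\Big\{1,\frac{h(Z)}{h(x_{-d},Z_d)}\Big\},\qquad
G_d(x_{-d},Y_d)=\frac{\mathbb E\{w_df(Z)\mid Y_d\}}{\mathbb E(w_d\mid Y_d)},
$$

assigning the value zero to ratios with zero denominator. Then $|G_d|\le1$, and $G_d$ does not depend on $x_d$.

Suppose $x\in\Omega_0$ and $\sigma_d\le1/6$. Definition 1(i) gives $e^{-\sigma_d}w\le w_d\le e^{\sigma_d}w$. Hence $|w_d-w|\le1.1\,\sigma_dw$, and $\mathbb E(w_d\mid Y_d)\ge1/5$ by (A5). Since $G_d-g(x)=\mathbb E(w_du\mid Y_d)/\mathbb E(w_d\mid Y_d)$,

$$
\{G_d-g(x)\}^2\le50\big\{\mathbb E(wu\mid Y_d)^2+1.21\,\sigma_d^2\,\mathbb E(wu^2\mid Y_d)\big\}.
$$

The variables $\mathbb E(wu\mid Y_d)$ are mutually orthogonal projections of the centered variable $wu$. Their second moments therefore sum to at most $\mathbb E(w^2u^2)\le e(x)$. Also, $\sum_d\mathbb E(\sigma_d^2wu^2)\le e(x)$ by (A4) and (A7). Thus

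$$
\sum_d\mathbb E\big[\{G_d-g(x)\}^2;\ S_d\le\rho_d(x_d)/6\big]\le111\,e(x),\qquad x\in\Omega_0. \tag{A8}
$$

At any other $x$, the left side is at most $4D$.

Apply assumption (b) to $g(x_{-d},\cdot)$ and $G_d(x_{-d},\cdot)$, integrate over $x_{-d}$, and sum over $d$. This gives

$$
\gamma\,\Pi(\Omega)\,\mathcal G_{\Pi_\Omega}(g)\le222\,\mathcal E(f)+4D\,\Pi(\Omega\setminus\Omega_0).
$$

On the other hand, (A7) gives

$$
\mathrm{Var}_\Pi(f)\le\Pi(\Omega)\mathrm{Var}_{\Pi_\Omega}(f)+4\Pi(\Omega^c)
\le16\,\mathcal E(f)+2\Pi(\Omega)\mathrm{Var}_{\Pi_\Omega}(g)+4\Pi(\Omega^c).
$$

Assumption (a) now yields (6). $\square$

## A4 Two auxiliary lemmas

The first lemma verifies assumption (b) of Proposition 3. Its proof adapts the usual mollification argument for passing from a gradient inequality to a nonlocal one.

**Lemma A1.** *Let $\mu$ be a distribution on an interval of angles, with $\mathrm{Var}_\mu(\phi)\le P\int(\phi')^2d\mu$ for all $C^1$ functions $\phi$. There is a universal $c>0$ such that, for $k\ge1$, $0<s\le\pi$ and bounded $g,G$,*

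$$
\int\mathbb E_x\big[\{g(x)-G(S,Z)\}^2;\ S\le s\big]\,\mu(dx)\ \ge\ c\,\frac{s^2}{s^2+P}\,2^{-k}\Pr(S_k\le s)\,\mathrm{Var}_\mu(g).
$$

**Proof.** Condition on the cap area $T_k=t$, and let $v_t(x)$ be the conditional mean of $\{g(x)-G(S,Z)\}^2$. For points $\xi,\zeta$ on the sphere, put

$$
\tau=|\xi-\zeta|^2/4,\qquad\chi(\xi,\zeta)=3t^{-1}(1-\tau/t)_+^2 .
$$

Under normalized surface measure, $\tau$ is uniform on $(0,1)$. Thus $\chi(\xi,\cdot)$ is a probability density supported on the cap. It is at most $3/t$, and $|\nabla_\xi\chi|\le6t^{-3/2}$ because $|\nabla_\xi\tau|\le\sqrt\tau$.

Let $\phi(x)$ be the average of $G$ against $\chi(\xi,\cdot)$, where $\xi$ has angle $x$. The uniform density on the cap is $1/t$, and $\int\nabla_\xi\chi\,d\zeta=0$. The Cauchy–Schwarz inequality therefore gives $(\phi-g)^2\le3v_t$ and $(\phi')^2\le36v_t/t$. Hence

$$
\mathrm{Var}_\mu(g)\le(6+72P/t)\int v_t\,d\mu. \tag{A9}
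$$

Put $t_0=\sin^2(s/2)=e^{-u}$. Since $-\log T_k$ has the gamma distribution with shape $k$,

$$
\mathbb E(T_k/t_0;\ T_k\le t_0)=2^{-k}e^{-u}\sum_{j<k}\frac{(2u)^j}{j!}\ge2^{-k}\Pr(T_k\le t_0).
$$

For $t\le t_0$, (A9) bounds $\int v_t\,d\mu$ below by $t\,\mathrm{Var}_\mu(g)/(6t_0+72P)$. Integrate over these $t$ and use $t_0\ge s^2/\pi^2$. $\square$

The second lemma is a standard consequence of a weak Poincaré inequality (see Andrieu et al., 2022).

**Lemma A2.** *Suppose $B\ge1$ and $\mathrm{Var}_\Pi(f)\le B\,\mathcal E(f)+\varepsilon^2/M^2$ whenever $|f|\le1$. Then $t_{\rm mix}(M,\varepsilon)\le\lceil B\log(M/\varepsilon^2)\rceil$.*

**Proof.** Let $f_n\le M$ be the density with respect to $\Pi$ after $n$ iterations, and put $v_n=\mathrm{Var}_\Pi(f_n)$. Positivity of $K$ gives

$$
v_n-v_{n+1}\ge\mathcal E(f_n)\ge(v_n-\varepsilon^2)/B .
$$

Thus $v_n\le\varepsilon^2+Me^{-n/B}$. The total variation distance is at most $\sqrt{v_n}/2$. $\square$

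## A5 Proof of Theorem 1

Constants $c,C>0$ may change from line to line, but never depend on $D$ or $k$. Let $\mu$ be the distribution of the angle under $h_1$. Let $r(x)$ be the distance to the nearer endpoint of its support, with $r=0$ outside the support.

By Conditions 1, $(\nabla\log h_1)^2$ and $|\Delta\log h_1|$ are at most $C/r^2$. At an endpoint of index $\alpha'$, the density $m$ of $\mu$ satisfies

$$
r\,\partial_r\log m\to2\alpha'-1. \tag{A10}
$$

In particular, the mass within distance $s$ of that endpoint is $s^{2\alpha'+o(1)}$. Every full conditional of $\Pi$ has density between $e^{-L}$ and $e^L$ with respect to $\mu$.

Choose exponents $a,b$ as follows.

- If $\alpha>1$, take $a=b=1$.
- If $\alpha<1$, take any $0<a<\alpha<b<1$.
- If $\alpha<1$ and $h_1\asymp y^{\beta-1}$ near each endpoint, we may instead take $a=b=\alpha$.

In each case,

$$
\int\min\{1,t/r^2\}\,d\mu\le Ct^a\qquad(t>0). \tag{A11}
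$$

For $a=1$ this follows from $\int r^{-2}d\mu<\infty$. For $a<1$, write the integral as $\int_0^1\mu(r^2<t/u)\,du$ and use $\mu(r\le s)\le Cs^{2a}$.

Write $\eta_a=1/\log_2(1+a)$. It suffices to prove the claim about IMH together with

$$
cD^{\eta_b}\le t_{\rm mix}(M,\varepsilon)\le CD^{\eta_a},\qquad
\eta_b\log_2D-C\le\mathbb E_\Pi N\le\eta_a\log_2D+C. \tag{A12}
$$

### A5.1 Upper bounds

Take $\rho_d=\rho=c_0r$, with $c_0\le1/2$ small. On the ellipsoid of Definition 1 we have $r(z_d)\ge r(x_d)/2$. Hence part (i) of that definition holds wherever $h>0$.

Put $\omega(x)=\mathbb E\min\{1,S_k^2/\rho(x)^2\}$ and $\delta_k=D(1+a)^{-k}$. By (3) and (A11),

$$
D\int\omega\,d\mu\le C\delta_k. \tag{A13}
$$

Let $\Xi$ be the change in $\ell$ when only coordinate $d$ takes a step from a stationary state. By symmetry, the $d$th integral in (5) equals $\mathbb E\{(1-e^{\Xi/2})^2;\ \Xi<0\}$. This is at most $\mathbb E_\Pi\,\omega(x_d)$. Thus $\Pr(N>k)\le C\sqrt{\delta_k}$ for every $k$, which gives the upper bound on $\mathbb E_\Pi N$.

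For the rest of this subsection, assume that $\delta_k$ is below a sufficiently small constant. This also forces $k$ to be large. Fix $\vartheta$ with $a^{-1}\log(1+a)<\vartheta<1$. Let $r_0=\max r$, and let $n\ge1$ be the least integer with $2^{-n}r_0\le e^{-\vartheta k/2}$. Set

$$
I=\{r>2^{-n}r_0\},\qquad\Omega=I^D .
$$

Then $r\ge ce^{-\vartheta k/2}$ on $I$. By (A11), $\mu(I^c)\le Ce^{-a\vartheta k}$, and so

$$
\Pi(\Omega^c)\le e^LD\,\mu(I^c)\le C\delta_k. \tag{A14}
$$

We now verify the inputs to Proposition 3.

**Most points of $\Omega$ are good.** Since $\vartheta<1$, there is $u\in(0,1)$ with $e^{\vartheta u}<1+u$. On $I$,

$$
\omega\le\mathbb E(S_k^2/\rho^2)^u\le C\{e^{\vartheta u}/(1+u)\}^k=:\omega_* ,
$$

which decreases exponentially in $k$. Condition on all coordinates but one, taking each coordinate in turn. The inequality $e^z\le1+2z$ on $[0,1]$ and (A13) give

$$
\mathbb E_\Pi\exp\Big\{\sum_d\omega(x_d)1_I(x_d)/\omega_*\Big\}\le\exp(C\delta_k/\omega_*).
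$$

Let $\Omega_0=\{x\in\Omega:\sum_d\omega(x_d)\le1/24\}$, which consists of $k$-good points. Markov's inequality yields

$$
\Pi(\Omega\setminus\Omega_0)\le\exp\{-1/(48\omega_*)\}\le C4^{-k}. \tag{A15}
$$

**Restriction to $\Omega$ preserves the Gibbs bound.** Draw $X\sim\Pi$ and independent variables $\xi_d\sim\mu_I=\mu(\cdot\mid I)$. Put $\tilde X_d=X_d$ if $X_d\in I$, and $\tilde X_d=\xi_d$ otherwise. Let $\tilde\Pi$ be the distribution of $\tilde X$.

For $F=g(\tilde X)$, write $\mathrm{Var}(F)=\mathbb E\mathrm{Var}(F\mid X)+\mathrm{Var}\{\mathbb E(F\mid X)\}$. Apply the Efron–Stein inequality to the first term. Apply $\Gamma(\Pi)\le L$ and Jensen's inequality to the second. We obtain

$$
\mathrm{Var}_{\tilde\Pi}(g)\le(1+L)\sum_d\mathbb E\mathrm{Var}(F\mid X_{-d},\xi_{-d})\le(1+L)\,\mathcal G_{\tilde\Pi}(g).
$$

Each replaced coordinate changes $W$ by at most $L$. Summing over the possible sets of replaced coordinates shows that, on $\Omega$,

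$$
1\le\frac{d\tilde\Pi}{d\Pi}\le\Big\{1+\frac{e^L\mu(I^c)}{\mu(I)}\Big\}^D\le2 .
$$

The variance and each term of $\mathcal G$ are infima of integrals of squares, so they are monotone in the underlying measure. It follows that $\Gamma(\Pi_\Omega)\le2(1+L)$.

**The univariate constant is at least $c2^{-k}$.** On each side of the midpoint of the support, divide $I$ into shells

$$
I_j^\pm=\{2^{-j-1}r_0<r\le2^{-j}r_0\},\qquad0\le j<n .
$$

Call the union of two adjacent shells a *window*. This includes $I_0^-\cup I_0^+$.

A window $O$ has length at most $Cr_O$, where $r_O=\inf_Or$. By (A10), $m$ varies over $O$ by a bounded factor. Hence $\mu_O=\mu(\cdot\mid O)$ has Poincaré constant at most $Cr_O^2$.

Apply Lemma A1 to $\mu_O$ with $s=c_0r_O/6\ge ce^{-\vartheta k/2}$. Since $-k^{-1}\log T_k\to1>\vartheta$ in probability, $\Pr(S_k\le s)\ge1/2$ for large $k$, uniformly in $O$. Almost every point lies in at most two windows, so

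$$
\sum_O\mu(O)\mathrm{Var}_{\mu_O}(g)\le C2^k\int_I\mathbb E_x\big[\{g(x)-G(S,Z)\}^2;\ S\le\rho(x)/6\big]\,\mu(dx). \tag{A16}
$$

On one side, let $m_j$ be the mass of shell $j$ and $g_j$ the mean of $g$ on it. By (A10), the ratio $m_{j+1}/m_j$ tends to $2^{-2\alpha'}<1$. Adjacent masses are therefore comparable, and for some $q<1$ we have $m_j\le Cq^{2(j-i)}m_i$ whenever $i\le j$. The Cauchy–Schwarz inequality gives

$$
\sum_jm_j(g_j-g_0)^2\le C\sum_jm_j\sum_{i=1}^jq^{-(j-i)}(g_i-g_{i-1})^2\le C\sum_{i\ge1}m_i(g_i-g_{i-1})^2 .
$$

The last sum is bounded by a constant times the left side of (A16). So are the mass-weighted variances within shells, and the squared difference between the two central means. Thus that left side is at least $c\,\mu(I)\mathrm{Var}_{\mu_I}(g)$.

We conclude that $\gamma_k(\mu_I,\rho)\ge c2^{-k}$. Passing to a full conditional of $\Pi_\Omega$ loses at most a factor $e^{2L}$.

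**Conclusion.** Insert these bounds, (A14) and (A15) into Proposition 3, and note that $D2^{-k}\le\delta_k$. For $|f|\le1$,

$$
\mathrm{Var}_\Pi(f)\le C2^k\,\mathcal E(f)+C\delta_k .
$$

Choose the least $k$ for which $\delta_k$ is below a sufficiently small multiple of $\varepsilon^2/M^2$. Lemma A2 gives

$$
t_{\rm mix}(M,\varepsilon)\le C(DM^2/\varepsilon^2)^{\eta_a}\log(M/\varepsilon^2).
$$

### A5.2 Lower bounds

Early candidates are rejected because a proposed move can be distinguished statistically from its reversal. The next lemma makes this precise for any target.

**Lemma A3.** *Suppose that for each $k\ge0$ there are a number $p_k\ge0$ and a function $u_k(x,z)=-u_k(z,x)$ such that every full conditional $\mu'$ of $\Pi$ satisfies*

$$
\iint e^{-u_k(x,z)}Q_k(x,dz)\,\mu'(dx)\le e^{-p_k}.
$$

*Then, in stationarity and for $f(x)=x_1$,*

$$
\Pr\{h(Z_k)>V\}\le2e^{-(D-1)p_k},\qquad\mathcal E_k(f)\le\pi^22^{-k}e^{-(D-1)p_k}.
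$$

**Proof.** The measure $\min\{h(\psi),h(z)\}Q_k^{\otimes D}(\psi,dz)\,d\psi$ is symmetric, while $u=\sum_{d\ge2}u_k(x_d,z_d)$ is antisymmetric. The integral of a symmetric function $F\ge0$ is therefore at most twice its integral over $\{u\le0\}$. This is at most $2\,\mathbb E(Fe^{-u})$, where the state has distribution $\Pi$ and the proposal is drawn from $Q_k^{\otimes D}$.

Integrate out the proposals, and then condition on all coordinates but one, in turn. This gives $\mathbb Ee^{-u}\le e^{-(D-1)p_k}$. Taking $F=1$ proves the first claim.

For the second, take $F=(x_1-z_1)^2/2$. It is at most half the squared cap radius in coordinate 1. That radius is independent of $u$, so (3) completes the proof. $\square$

We show that one can take

$$
p_k\ge c(1+b)^{-k}\qquad(k\ge0). \tag{A17}
$$

**A bound of order $2^{-k}$.** Since $\alpha\ne1$, the density $h_1$ tends to $0$ or to $\infty$ at one end of $(0,1)$, say at $0$. Then $\int(j+1)(1-\psi)^jh_1\,d\psi$ has the same limit as $j\to\infty$. For some fixed $j$ and choice of sign, the polynomial

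$$
\phi=\pm\{1-(j+1)(1-\psi)^j\}
$$

has Lebesgue integral zero and satisfies $\int\phi\,d\mu'\ge1/2$ for all full conditionals.

By (2), the equation $(Q_k-I)\phi_k=2^{-k}\phi$ has a polynomial solution of degree at most $j$, with coefficients bounded uniformly in $k$. These solutions are uniformly Lipschitz in the angle.

Take $u_k(x,z)=\epsilon\{\phi_k(z)-\phi_k(x)\}$, with $\epsilon>0$ small. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, the integral in Lemma A3 is at most $1-\epsilon2^{-k-1}+C\epsilon^22^{-k}$. Hence $p_k\ge c2^{-k}$. This proves (A17) when $\alpha>1$, and for $k=0$ in all cases.

**The improvement for $\alpha<1$.** Let $c_1=e^{-2L}/4$, and define

$$
\mathcal D=\{(x,z):h_1(z)<c_1h_1(x)\},\qquad u_k(x,z)=\{1_{\mathcal D}(x,z)-1_{\mathcal D}(z,x)\}\log2 .
$$

Let $P_k$ be the probability of $\mathcal D$ under $\mu(dx)Q_k(x,dz)$. By symmetry of $Q_k$, the reversed event has probability at most $c_1P_k$. The integral in Lemma A3 is thus at most

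$$
1-\tfrac12e^{-L}P_k+e^Lc_1P_k=1-\tfrac14e^{-L}P_k .
$$

Consider an endpoint of index $\alpha$, a cap of small radius $s$, and a center $x$ in the support within $\epsilon s$ of that endpoint. Here $\epsilon\le1/4$ is a small constant. We claim that the cap contains a subcap of radius $s/8$ on which $(x,z)\in\mathcal D$.

If the endpoint is interior, center the subcap at distance $s/2$ from $x$ along the meridian, across the endpoint. Then $h_1=0$ on the subcap.

If the endpoint is a pole, say the one at angle $0$, center the subcap at angle $x+s/2$. On it, $z\ge3s/8$. Since $x\,\partial_x\log h_1\to2\alpha-2<0$, for small $s$ and $\epsilon$ we have

$$
h_1(z)/h_1(x)\le(x/z)^{1-\alpha}\le(8\epsilon/3)^{1-\alpha}<c_1 .
$$

This proves the claim.

The subcap occupies at least a fixed fraction of the cap, and the admissible centers have $\mu$-mass at least $cs^{2b}$. For some fixed $t_0>0$ and all $k\ge1$, it follows that

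$$
P_k\ge c\,\mathbb E(T_k^b;\ T_k\le t_0)\ge c(1+b)^{-k}.
$$

The last step restricts the first uniform factor of $T_k$ to $(0,t_0)$. This proves (A17).

**Conclusion.** Let $k_*=\lfloor\log D/\log(1+b)\rfloor$ and $D\ge2$. For $k\le k_*$, we have $(D-1)p_k\ge c(1+b)^{k_*-k}$. Lemma A3 and a union bound give $\sum_{k\le k_*}\Pr(N\le k)\le C$. Hence $\mathbb E_\Pi N\ge k_*-C$.

For $f(x)=x_1$, Lemma A3 and (4) give

$$
\mathcal E(f)\le C2^{-k_*}\Big[1+\sum_{j\ge0}2^j\exp\{-c(1+b)^j\}\Big]\le CD^{-\eta_b}. \tag{A18}
$$

The lower quartile and median of $x_1$ are at least a constant apart, because its marginal distribution is at most $e^L\mu$. Start from $\Pi$ conditioned on $x_1$ lying below the lower quartile. This start is 4-warm.

In stationarity, reversibility bounds the mean squared change of $x_1$ over $n$ iterations by $2n\mathcal E(f)$. From our start, the probability of lying above the median at time $n$ is therefore at most $Cn\mathcal E(f)$. Mixing requires this probability to be at least $1/4$. Hence $n\ge cD^{\eta_b}$, completing (A12).

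For IMH, the same argument applies with $\mathcal E_0(f)\le\pi^2e^{-c(D-1)}$. $\square$

To justify the last remark of Section 4, let $h=\prod_dh_1(\psi_d)$ with $h_1$ positive, continuous and nonconstant. Take $u_k=\frac12\log\{h_1(x)/h_1(z)\}$. By (2), the integral in Lemma A3 is

$$
\int\sqrt{h_1}\,Q_k\sqrt{h_1}\le1-2^{-k}\Big\{1-\Big(\int\sqrt{h_1}\Big)^2\Big\}.
$$

Thus (A17) holds with $b=1$, and both bounds follow from (A18) and the argument after it.

## A6 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Take $\rho_d=L_d^{-1/2}$ and the least $k$ with $2^k\ge72\pi^2(1+\Lambda)$. By (3), every point is $k$-good.

Let $s=\min\{1,L_*^{-1/2}/6\}$. Markov's inequality gives $\Pr(S_k\le s)\ge1/2$. By Lemma A1, assumption (b) of Proposition 3 holds with

$$
\gamma=\frac{c\,2^{-k}}{(1+P)(1+L_*)} .
$$

Apply that proposition with $\Omega=\Omega_0$ equal to the cube, $\Gamma=\Gamma(\Pi)$ and $\delta=0$. All error terms vanish. Scaling and the density of bounded functions in $L^2(\Pi)$ give the spectral gap bound.

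The bound on $\mathbb E_\Pi N$ follows from Proposition 2 and $\mathcal I\le\Lambda$.

Finally, the uniform distribution on the sphere has Poincaré constant $1/2$. In each coordinate, $\ell$ oscillates by at most $\pi\sqrt{L_*}$. Bounded perturbation gives the stated value of $P$. $\square$

**Proof of Theorem 3.** We use the following result of Ascolani, Lavenant and Zanella (2024). If the Hessian of $U$ has all eigenvalues in $[m,m']$ with $m>0$, then the random-scan Gibbs sampler for $e^{-U}$ has spectral gap at least $m/(m'D)$. The constant $\Gamma$ is invariant under coordinatewise bijections, so here $\Gamma(\Pi)\le\kappa^2$.

Let $R=C_1\kappa\log(2DM/\varepsilon)\ge2\kappa$, with $C_1$ to be chosen. Define

$$
\Omega=\{\max_d|\theta_d|\le R\},\qquad\Omega_0=\Omega\cap\{\max_d|\partial_dU|\le R\}.
$$

Strong log-concavity gives $\Pr(|\theta_d-\mathbb E\theta_d|>t)\le2e^{-t^2/(2\kappa)}$. Also,

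$$
U(\theta-te_d)\le U(\theta)-t\,\partial_dU(\theta)+\kappa t^2/2 .
$$

Exponentiating the negative of this inequality and integrating gives $\mathbb Ee^{t\partial_dU}\le e^{\kappa t^2/2}$ for all real $t$. Therefore

$$
\Pi(\Omega_0^c)\le4De^{-R^2/(8\kappa)}\le4De^{-R/4}. \tag{A19}
$$

Let $F_\nu$ and $f_\nu$ be the $t_\nu$ distribution function and density. In each coordinate,

$$
\frac{d\theta}{dx}=\frac{\sqrt{F_\nu(1-F_\nu)}}{f_\nu}\asymp(1+|\theta|)^{1+\nu/2}.
$$

Both $|d^2\theta/dx^2|$ and $|\cot x|$ are bounded by $C(1+|\theta|)^C$. Moreover, $\ell=-U-\sum_d\log f_\nu(\theta_d)$ up to a constant, and the first two derivatives of $\log f_\nu$ are bounded.

Take the constant scale $\rho_d=\rho=R^{-C_2}$, with $C_2$ large and depending only on $\nu$. For a point of $\Omega_0$, the ellipsoid of Definition 1 maps into the Euclidean unit ball around the corresponding $\theta$. On that ball, $|\partial_dU|\le R+\kappa$ and $|\partial_d^2U|\le\kappa$. The chain rule then verifies Definition 1(i), after increasing $C_2$ if necessary.

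Choose the least $k$ with $2^k\ge72\pi^2D/\rho^2$. Then every point of $\Omega_0$ is $k$-good, and $\Pr(S_k\le\rho/6)\ge1/2$.

Each full conditional of $\Pi_\Omega$ is strongly log-concave on an interval, with Poincaré constant at most $\kappa$ in $\theta_d$. Since $dx/d\theta$ is bounded, its constant in the angle is at most $C\kappa$. Lemma A1 verifies assumption (b) with $\gamma^{-1}\le CDR^C$.

For assumption (a), let $|g|\le1$ and extend $g$ by zero outside $\Omega$. In each term of $\mathcal G_\Pi(g)$, replacing the conditional mean by its version under $\Pi_\Omega$ (zero where undefined) can only increase the squared error. Hence

$$
\Pi(\Omega)\mathrm{Var}_{\Pi_\Omega}(g)\le\mathrm{Var}_\Pi(g)\le\kappa^2\big\{\Pi(\Omega)\,\mathcal G_{\Pi_\Omega}(g)+4D\,\Pi(\Omega^c)\big\}.
$$

For large $C_1$ we have $\Pi(\Omega)\ge1/2$. Thus (a) holds with $\Gamma=\kappa^2$ and $\delta=8\kappa^2D\,\Pi(\Omega^c)$.

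Proposition 3 and (A19) now give, for $|f|\le1$,

$$
\mathrm{Var}_\Pi(f)\le CDR^C\,\mathcal E(f)+CD^3R^Ce^{-R/4},
$$

with $C$ independent of $C_1$. Taking $C_1$ large enough, depending only on $\nu$, makes the last term at most $\varepsilon^2/M^2$. Lemma A2 gives the mixing bound.

The tail bounds on $\theta_d$ and $\partial_dU$, together with the Cauchy–Schwarz inequality, give $\mathcal I\le CD\kappa^C$. Proposition 2 then bounds the expected number of rejections. $\square$
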